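# On recovering extreme observations from the principal components of infinite variance functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. functional data that are regularly varying with index $\alpha\in(0,2)$, the normalized sample covariance operator converges in distribution to a random stable operator. We ask whether this limit determines the extreme observations that produce it. In finite dimension it determines none of them. We show that it determines all of them, up to sign, whenever the limiting extreme observations admit no nontrivial linear relation with square summable coefficients. This condition covers heavy-tailed scale mixtures of infinite rank Gaussian processes and many non-Gaussian models. Under it, the law of the limit is singular with respect to the law arising from any other tail index or symmetrized angular measure. Under the same condition, an explicit procedure asymptotically reconstructs the largest curves of a sample, up to sign, from the leading eigenvalues and eigenfunctions of that sample and of an independent one. It uses no scores and no knowledge of the population. If the population and the scale are unknown, a single limiting operator does not suffice.

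*AMS 2020 Subject Classification:* primary 62H25; secondary 60E07, 60G70

*Keywords:* Extreme observations; Functional data; Infinite variance; Principal components; Regular variation

## 1. Introduction

Functional Principal Component Analysis summarizes a sample of curves by a few eigenvalues and eigenfunctions, see e.g. Horváth and Kokoszka [12]. These summaries are normally read as descriptions of a population. This paper studies what they reveal about individual curves.

Let $X_1,\dots,X_N$ be i.i.d. copies of a random element $X$ of a real separable Hilbert space $\mathbb H$, such as $L^2[0,1]$. With $(x\otimes y)(z)=\langle x,z\rangle y$, the sample covariance operator is

$$\widehat C=\frac1N\sum_{n=1}^N(X_n-\bar X_N)\otimes(X_n-\bar X_N)=\sum_{j\ge1}\hat\lambda_j\,\hat v_j\otimes\hat v_j,\qquad \hat\lambda_1\ge\hat\lambda_2\ge\cdots.$$

The $\hat v_j$ are the sample Functional Principal Components (FPCs). If $E\|X\|^2<\infty$, then $\widehat C$ has a deterministic limit, in which no single observation leaves a trace. Its fluctuations were described by Dauxois et al. [8] under a fourth moment condition, and by Kokoszka et al. [14] for tail index $\alpha\in(2,4)$.

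For $\alpha\in(0,2)$, Kokoszka and Kulik [13] showed that the normalized $\widehat C$ converges in distribution to a random stable operator $C_\infty$, and studied its eigenvalues $\Lambda_j$ and eigenfunctions $V_j$. This operator has two expansions,

$$C_\infty=\sum_{j\ge1}\Lambda_j\,V_j\otimes V_j=\sum_{k\ge1}x_k\otimes x_k,\tag{1}$$

where $x_k$ is the limit of the normalized observation with the $k$th largest norm. Our question is: *does the first expansion determine the second?*

There are reasons to expect a negative answer. The second sum does not change when the $x_k$ are mixed by an orthogonal matrix. Moreover, in the explicit models of Sections 4 and 5 of [13], not even $\|x_1\|$ is a function of $C_\infty$.

We show that the answer is nevertheless positive, up to signs, whenever the $x_k$ are linearly independent with respect to square summable coefficients (Theorem 1). Under this condition, the law of $C_\infty$ is singular with respect to every other law of the same type (Theorem 3). Under the same condition, we construct a procedure that asymptotically reconstructs the largest observations from finitely many pairs $(\hat\lambda_j,\hat v_j)$ of the sample and of an independent sample from the same population (Theorems 4 and 5). Two published principal component analyses of such data can thus disclose the most extreme curves of both samples. In the limit, the second sample cannot be dispensed with if the population and the scale are unknown (Theorem 6).

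The closest earlier results concern unitarily invariant infinite Hermitian matrices. These contain a weighted sum of rank one matrices built from independent standard Gaussian sequences. Olshanski and Vershik [19] and Borodin and Olshanski [6] recover the weights from the eigenvalues of growing corners, and Najnudel [18] recovers the Gaussian sequences from the eigenvectors. After whitening, the real analogue of these results answers our question for Gaussian scale mixtures with a known covariance. Their arguments use the i.i.d. coordinates to make the summands asymptotically orthogonal. We assume no invariance and no independence of coordinates, and our procedure needs no known whitening. We use the stability of $C_\infty$ instead.

Three other lines of work are related. For heavy-tailed matrices of growing dimension, the leading eigenvalues are themselves close to extreme values of the data, see Heiny and Mikosch [11]. In (1), by contrast, each $V_j$ generally mixes all the $x_k$. Drees and Sabourin [10] and Clémençon et al. [7] compute principal components from observed extremes, and we go in the opposite direction. Balle et al. [3] study the reconstruction of a record by an adversary who knows all other records, whereas here no record is known.

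Section 2 collects the background and proves a zero–one law. Section 3 states the general results. Section 4 treats specific models, including some in which recovery is impossible. The longer proofs are given in Sections 5 and 6.

## 2. Preliminary results

Denote by $\mathcal T$ the symmetric trace class operators on $\mathbb H$, with the trace norm $\|\cdot\|_1$, and by $\mathcal T_+$ the nonnegative ones. We write $A\preceq A'$ if $A'-A$ is nonnegative. The following assumption is in force throughout.

**Assumption 1.** There are $\alpha\in(0,2)$, a probability measure $\Gamma$ on the unit sphere of $\mathbb H$ (the angular measure) and $a_N\to\infty$ such that, for all $t>0$,

$$NP\big(\|X\|>ta_N,\ X/\|X\|\in\cdot\,\big)\xrightarrow{w}t^{-\alpha}\Gamma(\cdot).$$

Set $p=\alpha/2$. Let $T_1<T_2<\cdots$ be the arrival times of a unit rate Poisson process, and let $\Theta_1,\Theta_2,\dots$ be i.i.d. with law $\Gamma$, independent of the $T_k$. Define

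$$P_k=T_k^{-1/p},\qquad x_k=P_k^{1/2}\Theta_k,\qquad C_\infty=\sum_{k\ge1}x_k\otimes x_k,\qquad C_{-k}=C_\infty-x_k\otimes x_k.$$

The $x_k$ form a Poisson process whose intensity $\mu$ satisfies $\mu(\|x\|>t,\ x/\|x\|\in\cdot\,)=t^{-\alpha}\Gamma(\cdot)$. A prime, as in $x_k'$ and $C_\infty'$, denotes an independent copy.

Let $X_{(1)},X_{(2)},\dots$ be the observations arranged by decreasing norm. The next result is the joint version of Theorem 2 of [13]. Its proof is the classical argument of LePage et al. [16].

**Proposition 1.** *For every $k$, in $\mathcal T\times\mathbb H$,*

$$\big(Na_N^{-2}\widehat C,\ a_N^{-1}X_{(k)}\big)\xrightarrow{d}(C_\infty,x_k).$$

**Proof.** Centering changes $Na_N^{-2}\widehat C$ by a rank one operator, which tends to zero in probability by Lemma 5 of [13]. Fix $t>0$. By Assumption 1 and the Poisson limit of the binomial law, the points $X_n/a_N$ of norm greater than $t$ converge, as a finite point process, to the $x_k$ of norm greater than $t$. The remaining points contribute an operator with expected trace

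$$Na_N^{-2}E\big[\|X\|^2I_{\{\|X\|\le ta_N\}}\big]\to\frac{\alpha}{2-\alpha}\,t^{2-\alpha},$$

by Karamata's theorem. Letting $t\to0$ gives the claim. ∎

We use two standard facts. The first follows from the superposition theorem and the Mecke equation, see Last and Penrose [15].

**Fact 1.** (i) For $t>0$, the set $\{x'_k\}\cup\{t^{1/2}x_k\}$ has the same law as $\{(1+t^p)^{1/\alpha}x_k\}$. In particular,

$$C'_\infty+tC_\infty\overset d=(1+t^p)^{1/p}C_\infty.\tag{2}$$

The trace of $C_\infty$ is a positive stable variable, so its logarithm is integrable.

(ii) The law of $(x_k,C_{-k})$ is bounded above by the product of $\mu$ and the law of $C_\infty$.

The second fact follows from the spectral theorem and Douglas [9]. For $A\in\mathcal T_+$, let $\mathcal R(A)$ be the range of $A^{1/2}$.

**Fact 2.** The following are equivalent: (a) $h\in\mathcal R(A)$; (b) there is $c$ such that $\langle u,h\rangle^2\le c\langle Au,u\rangle$ for all $u$; (c) $\sup_{\epsilon>0}\langle(A+\epsilon I)^{-1}h,h\rangle<\infty$. If $A=SS^*$, then $\mathcal R(A)$ is the range of $S$.

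We apply this to $S:\ell^2\to\mathbb H$, $Sa=\sum_ka_kx_k$, for which $SS^*=C_\infty$. Write the polar decomposition as $S=C_\infty^{1/2}U$. The partial isometry $U$ maps $(\ker S)^\perp$ onto the closure of $\mathcal R(C_\infty)$. If $z_k$ is the image under $U$ of the $k$th coordinate vector, then

$$x_k=C_\infty^{1/2}z_k.\tag{3}$$

Call a Borel set $\mathcal G\subset\mathcal T_+$ *saturated* if $A\in\mathcal G$ and $c^{-1}A\preceq A'\preceq cA$, for some $c\ge1$, imply $A'\in\mathcal G$. The next proof replaces $T_k$ by $k$, a device used for related random operators by Aurzada et al. [2].

**Lemma 1.** *If $\mathcal G$ is saturated, then $P(C_\infty\in\mathcal G)\in\{0,1\}$.*

**Proof.** Since $T_k/k\to1$ a.s., the event coincides a.s. with $\{\sum_kk^{-1/p}\Theta_k\otimes\Theta_k\in\mathcal G\}$. By saturation, this event is invariant under finite permutations of the $\Theta_k$. The Hewitt–Savage law applies. ∎

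For fixed $h$, the set $\{A:h\in\mathcal R(A)\}$ is saturated. Therefore

$$\mathcal K=\{h\in\mathbb H:\ P(h\in\mathcal R(C_\infty))=1\}$$

is a deterministic Borel linear subspace, and $P(h\in\mathcal R(C_\infty))=0$ for $h\notin\mathcal K$.

**Lemma 2.** *Almost surely, for every $k$, we have $x_k\in\mathcal K$ if and only if there is $a\in\ell^2$ with $a_k\ne0$ and $\sum_la_lx_l=0$.*

**Proof.** By Fact 2, such an $a$ exists if and only if $x_k\in\mathcal R(C_{-k})$. For each fixed $x$, the statements $x\in\mathcal R(C_\infty)$ and $x\in\mathcal K$ are a.s. equivalent. The claim follows from Fact 1(ii). ∎

## 3. General recovery results

All results of this section are proven in Section 5.

### 3.1. Information contained in the limiting operator

Our main hypothesis is a form of linear independence. Section 4.1 gives simple criteria for it.

**Condition 1.** With probability one, the only $a\in\ell^2$ for which $\sum_ka_kx_k=0$ is $a=0$.

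**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

(i) *Condition 1 holds.*

(ii) $\Gamma(\mathcal K)=0$.

(iii) $\mathcal K=\{0\}$.

(iv) $\mathcal R(C_\infty)\cap\mathcal R(C'_\infty)=\{0\}$ *a.s.*

(v) *There are Borel maps $w_k:\mathcal T_+\to\mathbb H$, which may depend on $\alpha$ and $\Gamma$, such that a.s. the $w_k(C_\infty)$ form an orthonormal basis of the closure of $\mathcal R(C_\infty)$ and*

$$x_k=\pm\sum_{j\ge1}\langle w_k(C_\infty),V_j\rangle\,\Lambda_j^{1/2}V_j,\qquad k\ge1.$$

**Remark 1.** The main implication is (i)⇒(v). It is elementary that some rotation of the loadings $\Lambda_j^{1/2}V_j$ gives the $x_k$. The theorem says that $C_\infty$ determines which rotation it is. The signs cannot be read from $x_k\otimes x_k$.

If Condition 1 fails, part of the extreme observations may still be recoverable.

**Theorem 2.** *Under Assumption 1 alone, the operators $x_k\otimes x_k$ with $x_k\notin\mathcal K$, listed by decreasing norm, are a.s. Borel functions of $C_\infty$.*

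For the points in $\mathcal K$ we have no general criterion. Sections 4.2 and 4.3 give cases in which they cannot be recovered.

We turn to what $C_\infty$ says about the population. Set $\Gamma^s(\cdot)=(\Gamma(\cdot)+\Gamma(-\,\cdot))/2$. The law of $C_\infty$ depends only on $(\alpha,\Gamma^s)$.

**Theorem 3.** *Suppose $(\alpha,\Gamma)$ satisfies Condition 1. Let $\widetilde C_\infty$ correspond to any $\tilde\alpha\in(0,2)$ and any angular measure $\widetilde\Gamma$. If $(\tilde\alpha,\widetilde\Gamma^s)\ne(\alpha,\Gamma^s)$, then the laws of $C_\infty$ and $\widetilde C_\infty$ are mutually singular.*

**Remark 2.** One realization of the random eigenvalues and eigenfunctions thus decides between two such populations without error. If $\mathbb H=\mathbb R$, all laws of $C_\infty$ are instead equivalent. Dichotomies for other classes of stable laws were obtained by Marques and Cambanis [17].

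### 3.2. Recovery from sample FPCs

We now describe a procedure that involves neither $\alpha$ nor $\Gamma$. Its inputs are operators $C,C'\in\mathcal T_+$, with $C'\ne0$, and a number $\delta>0$. Set $\psi(a)=\log^2(1+a)$.

1. Form
$$B_\delta=C'+\delta\,\mathrm{tr}(C')I,\qquad G_\delta=C^{1/2}B_\delta^{-1}C^{1/2}.$$
2. Let $\Pi_a$ be the eigenprojection of $G_\delta$ for the eigenvalue $a$, and set
$$D_\delta=D_\delta(C,C')=\sum_{a,b}e^{-|\psi(a)-\psi(b)|}\,\Pi_aC\,\Pi_b.\tag{4}$$
3. If the $k$th largest eigenvalue of $D_\delta$ is positive and simple, with unit eigenfunction $w$, return $\pm C^{1/2}w$.

We write $F_{k,\delta}(C,C')=(C^{1/2}w)\otimes(C^{1/2}w)$, and set $F_{k,\delta}=0$ when the procedure is undefined. It is scale equivariant:

$$F_{k,\delta}(cC,cC')=cF_{k,\delta}(C,C'),\qquad c>0.\tag{5}$$

Step 1 compares two scatter operators, as in the invariant coordinate selection of Tyler et al. [20]. Step 2 is a smoothed version of the pinching operation, see Bhatia [4].

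**Theorem 4.** *Suppose Assumption 1 and Condition 1 hold. Then, as $\delta\to0$,*

$$\Big\|D_\delta(C_\infty,C'_\infty)-\sum_{k\ge1}\|x_k\|^2z_k\otimes z_k\Big\|_1\xrightarrow{P}0,\tag{6}$$

*and $F_{k,\delta}(C_\infty,C_\infty')\xrightarrow{P}x_k\otimes x_k$ for every $k$.*

To apply the procedure to data, set $\widehat C_Q=\sum_{j\le Q}\hat\lambda_j\hat v_j\otimes\hat v_j$. Let $\widehat C'_Q$ be the same statistic for an independent sample of size $N$ from the same distribution. Define $\widehat X_{(k)}$, up to sign, by

$$\widehat X_{(k)}\otimes\widehat X_{(k)}=N\,F_{k,\delta}(\widehat C_Q,\widehat C_Q').$$

**Theorem 5.** *Suppose Assumption 1 and Condition 1 hold. For every $k\ge1$ and $\eta>0$,*

$$\lim_{\delta\to0}\ \limsup_{Q\to\infty}\ \limsup_{N\to\infty}\ P\Big(\min_{\pm}\|\widehat X_{(k)}\pm X_{(k)}\|>\eta\|X_{(k)}\|\Big)=0.$$

**Remark 3.** For a prescribed accuracy and confidence, one value of $\delta$ and one number $Q$ of components work for all large $N$. The procedure does not use the scores, the sample mean or $a_N$. We do not obtain rates, or a data-driven choice of $\delta$ and $Q$.

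## 4. Specific models

Let $Y\ne0$ be a random element of $\mathbb H$ with $E\|Y\|^2<\infty$. Set $c_Y=E\|Y\|^\alpha$ and

$$\Gamma_Y(\cdot)=c_Y^{-1}E\big[\|Y\|^\alpha I_{\{Y/\|Y\|\in\cdot\}}\big].$$

By Breiman's lemma, this is the angular measure of the scale mixture $X=\xi Y$, where $\xi>0$ is independent of $Y$ and regularly varying with index $\alpha$. Every angular measure has this form, with $Y=\Theta_1$. Comparing intensities shows that, for $\Gamma=\Gamma_Y$ and i.i.d. copies $Y_k$ of $Y$ independent of the $P_k$,

$$\{x_k\}\overset d=\{c_Y^{-1/\alpha}P_k^{1/2}Y_k\}\quad\text{as point processes}.\tag{7}$$

Proofs omitted in this section are given in Section 6.

### 4.1. Scale mixtures

Write $\Sigma=E[Y\otimes Y]=\sum_j\sigma_j^2e_j\otimes e_j$, with $\sigma_j>0$ and orthonormal $e_j$. Let $\zeta_j=\langle Y,e_j\rangle/\sigma_j$ be the standardized scores.

**Proposition 2.** *If $\Gamma=\Gamma_Y$, then $\mathcal K\subset\mathcal R(\Sigma)$. In particular, Condition 1 holds for every $\alpha\in(0,2)$ if $\sum_j\zeta_j^2=\infty$ a.s.*

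**Proof.** Let $h\notin\mathcal R(\Sigma)$. By Fact 2, there are $u_n$ with $\langle u_n,h\rangle=1$ and $E\langle u_n,Y\rangle^2\le2^{-n}$. In the representation (7), the sum $\sum_n\langle C_\infty u_n,u_n\rangle$ has a finite conditional mean given the $P_k$. Hence $\langle C_\infty u_n,u_n\rangle\to0$ a.s., so $h\notin\mathcal K$. If $\sum_j\zeta_j^2=\infty$ a.s., then $Y\notin\mathcal R(\Sigma)$ a.s., and so $\Gamma(\mathcal K)=0$. ∎

**Corollary 1.** *Condition 1 holds for $\Gamma_Y$ in each of the following cases.*

(i) *$\Sigma$ has infinite rank and the $\zeta_j$ have densities bounded by a common constant. This includes every centered Gaussian $Y$ of infinite rank.*

(ii) *$\Sigma$ has infinite rank, the $\zeta_j$ are independent, and $\sup_jE\zeta_j^4<\infty$.*

(iii) *$Y(u)=f(u-\vartheta)$ in $L^2[0,1]$, where $\vartheta$ is uniform on $[0,1]$ and $f$ is 1-periodic and not a trigonometric polynomial.*

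**Proof.** In case (i), $P(\zeta_j\to0)\le\liminf_jP(|\zeta_j|<\eta)=O(\eta)$ for every $\eta>0$. In case (ii), the Paley–Zygmund inequality and the Borel–Cantelli lemma give $\zeta_j^2>1/2$ infinitely often. In case (iii), the squared sine and cosine scores add up to 2 at every nonzero frequency present in $f$. ∎

Case (i) covers Student processes with fewer than two degrees of freedom and sub-Gaussian stable processes, provided the Gaussian factor has infinite rank. Even in this family, the second operator in Theorem 4 is needed. The constant $c$ below represents the unknown normalization $a_N$, cf. (5).

**Theorem 6.** *Let $\dim\mathbb H=\infty$ and fix $\alpha\in(0,2)$. There is no sequence of Borel maps $F_n:\mathcal T_+\to\mathcal T$ such that*

$$F_n(cC_\infty)\xrightarrow{P}c\,x_1\otimes x_1$$

*for every $c>0$ and every $\Gamma=\Gamma_Y$ with $Y$ centered Gaussian of infinite rank.*

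For this family, one limiting operator therefore suffices if the population is known. If the population and the scale are unknown, two suffice and one does not.

### 4.2. Extremes in finite dimensional subspaces

**Proposition 3.** *Let $\mathbb F\subset\mathbb H$ be a finite dimensional subspace. For every angular measure, every $k$ and every Borel $f:\mathcal T_+\to\mathbb R$,*

$$P\big(x_k\in\mathbb F,\ f(C_\infty)=\|x_k\|^2\big)=0.$$

In Sections 4 and 5 of [13], the angular measure is carried by a finite dimensional subspace or by countably many lines. No extreme observation can be recovered in those models.

### 4.3. An infinite dimensional model without recovery

If $\Gamma$ charges no finite dimensional subspace, then any finitely many $x_k$ are linearly independent. The next result shows that this weaker property cannot replace Condition 1.

**Proposition 4.** *Let $\dim\mathbb H=\infty$ and $\alpha\in(0,2)$. There are a centered Gaussian $Y^{(0)}$ of infinite rank and an angular measure $\Gamma$ equivalent to $\Gamma_{Y^{(0)}}$ such that, under $\Gamma$, $P(f(C_\infty)=\|x_k\|^2)=0$ for every $k$ and every Borel $f$.*

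## 5. Proofs of the results of Section 3

**Proof of the equivalence of (i)–(iv) in Theorem 1.** Lemma 2 gives (i)⇔(ii). Assume (i). By Fact 1(i), the union $\{x_k\}\cup\{x_k'\}$ also admits no nontrivial $\ell^2$ relation. By Fact 2, this gives (iv). An element of $\mathcal K$ lies a.s. in both ranges, so (iv)⇒(iii). Finally, (iii)⇒(ii) is trivial. ∎

We next prove Theorem 4. The idea is that each $z_k$ is an approximate eigenfunction of $\psi(G_\delta)$, and that the corresponding eigenvalues move apart. For $x\ne0$ and $A\in\mathcal T_+$, define

$$L_\delta(x)=\langle B_\delta^{-1}x,x\rangle,\qquad\Delta_\delta(x,A)=1-\frac{\langle(B_\delta+A)^{-1}x,x\rangle}{L_\delta(x)}\in[0,1),$$

$$\varepsilon_\delta(x,A)=\log^2\big(e+2L_\delta(x)\big)\;\Delta_\delta\big(x,A/L_\delta(x)\big).$$

These quantities depend on $C'$ through $B_\delta$. Both $\Delta_\delta$ and $\varepsilon_\delta$ are nondecreasing in $A$. The first lemma is where stability is used.

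**Lemma 3.** *Let $C'=C'_\infty$, $x\notin\mathcal K$ and $c>0$. As $\delta\to0$, $L_\delta(x)\to\infty$ a.s. and $\varepsilon_\delta(x,cC_\infty)\xrightarrow{P}0$.*

**Proof.** The first claim follows from Fact 2. For the second, set

$$g(A)=\log\big\langle(A+\delta\,\mathrm{tr}(A)I)^{-1}x,x\big\rangle.$$

Then $g(tA)=g(A)-\log t$. For fixed $\delta$ and $x$, the function $g(A)+\log\mathrm{tr}(A)$ is bounded, so $g(C_\infty)$ is integrable. With $A=C'_\infty+tC_\infty$, we have $B_\delta+tC_\infty\preceq A+\delta\,\mathrm{tr}(A)I$. Hence

$$\Delta_\delta(x,tC_\infty)\le-\log\big(1-\Delta_\delta(x,tC_\infty)\big)\le g(C'_\infty)-g(C'_\infty+tC_\infty).$$

Taking expectations and using (2), we obtain a bound that does not depend on $\delta$:

$$E\,\Delta_\delta(x,tC_\infty)\le p^{-1}\log(1+t^p)\le t^p/p.\tag{8}$$

By (8), the variables $H_\delta=\sum_{j\ge1}j^3\Delta_\delta(x,2^{-j}cC_\infty)$ have bounded means. If $2^j\le L_\delta(x)<2^{j+1}$ with $j\ge1$, then $\log(e+2L_\delta(x))\le4j$. By monotonicity, $\varepsilon_\delta(x,cC_\infty)\le16H_\delta/j$ on this event. The claim follows because $L_\delta(x)\to\infty$. ∎

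The next lemma is deterministic. On the complexification of $\mathbb H$, consider the unitary group $\Psi_s=\exp\{is\psi(G_\delta)\}$, $s\in\mathbb R$.

**Lemma 4.** *Suppose $C=x\otimes x+A$ with $A\in\mathcal T_+$, and $x=C^{1/2}z\neq0$ with $\|z\|=1$. Then*

$$\big\|\Psi_sz-e^{is\psi(L_\delta(x))}z\big\|^2\le80(4+s^2)\,\varepsilon_\delta(x,A).$$

**Proof.** Drop the index $\delta$, and write $L=L(x)$ and $\Delta=\Delta(x,A/L)$. Let $\nu$ be the spectral measure of $G/L$ at $z$. It is a probability measure on $[0,\infty)$ with mean $\langle Gz,z\rangle/L=1$.

With $R=B^{-1/2}C^{1/2}$ we have $G=R^*R$, and so

$$G(G+LI)^{-1}=R^*(RR^*+LI)^{-1}R=C^{1/2}(C+LB)^{-1}C^{1/2}.$$

Since $\langle(A+LB)^{-1}x,x\rangle=1-\Delta$, the Sherman–Morrison formula gives

$$\int\frac{t}{1+t}\,\nu(dt)=\langle(x\otimes x+A+LB)^{-1}x,x\rangle=\frac{1-\Delta}{2-\Delta}.$$

Using $(t-1)^2/(1+t)=1+t-4t/(1+t)$, we conclude that

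$$\int\frac{(t-1)^2}{1+t}\,\nu(dt)=\frac{2\Delta}{2-\Delta}\le2\Delta.\tag{9}$$

If $|t-1|\le1/2$, the mean value theorem gives $|\psi(Lt)-\psi(L)|\le4\log(e+2L)|t-1|$. For all other $t\ge0$, we have $(t-1)^2/(1+t)\ge1/10$. In both cases,

$$\min\{1,|\psi(Lt)-\psi(L)|^2\}\le40\log^2(e+2L)\,\frac{(t-1)^2}{1+t}.$$

The squared norm in the lemma equals $\int|e^{is\psi(Lt)}-e^{is\psi(L)}|^2\nu(dt)$. It remains to use $|e^{isu}-1|^2\le(4+s^2)\min\{1,u^2\}$ and (9). ∎

For use in the proof of Theorem 3, the next lemma does not require $C'$ to be a copy of $C_\infty$.

**Lemma 5.** *Suppose Condition 1 holds. Let $C'\ne0$ be a random element of $\mathcal T_+$, independent of the $x_k$, such that for every $x\ne0$, as $\delta\to0$,*

$$L_\delta(x)\to\infty\ \text{ a.s.},\qquad\varepsilon_\delta(x,C_\infty)\xrightarrow{P}0.\tag{10}$$

*Then the conclusions of Theorem 4 hold with $C'$ in place of $C'_\infty$.*

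**Proof.** By Condition 1, $U$ is an isometry. The $z_k$ are therefore an orthonormal basis of the closure of $\mathcal R(C_\infty)$.

Set $L_k=L_\delta(x_k)$. By independence, $L_k\to\infty$ a.s. By Fact 1(ii) and dominated convergence, for all $t,\eta>0$,

$$P\big(\varepsilon_\delta(x_k,C_{-k})>\eta,\ \|x_k\|>t\big)\le\int_{\|x\|>t}P\big(\varepsilon_\delta(x,C_\infty)>\eta\big)\,\mu(dx)\to0.$$

Thus $\varepsilon_\delta(x_k,C_{-k})\xrightarrow{P}0$.

The Cauchy law has characteristic function $e^{-|u|}$. Hence (4) reads $D_\delta=\mathcal D_\delta(C_\infty)$, where

$$\mathcal D_\delta(A)=\int_{\mathbb R}\Psi_sA\Psi_s^*\,\frac{ds}{\pi(1+s^2)}.\tag{11}$$

This map is a contraction in the trace norm. By (3) and Lemma 4, together with the trivial bound 2 on the norm in that lemma, for all $k$ and $l$,

$$\big\|\mathcal D_\delta(z_k\otimes z_l)-e^{-|\psi(L_k)-\psi(L_l)|}\,z_k\otimes z_l\big\|_1\xrightarrow{P}0.\tag{12}$$

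Let $k\ne l$. Then

$$\log\frac{L_k}{L_l}=\log\frac{P_k}{P_l}+\log\frac{L_\delta(\Theta_k)}{L_\delta(\Theta_l)}.$$

The two terms are independent. The first does not depend on $\delta$ and has a continuous distribution. Hence $\sup_\delta P(|\log(L_k/L_l)|\le\eta)\to0$ as $\eta\to0$. Since $a\psi'(a)\to\infty$ as $a\to\infty$, it follows that

$$|\psi(L_k)-\psi(L_l)|\xrightarrow{P}\infty.\tag{13}$$

By (3), the compression of $C_\infty$ to the span of $z_1,\dots,z_m$ is $C^{(m)}=\sum_{k,l\le m}\langle x_k,x_l\rangle z_k\otimes z_l$. Relations (12) and (13) give $\mathcal D_\delta(C^{(m)})\xrightarrow{P}\sum_{k\le m}\|x_k\|^2z_k\otimes z_k$. As $m\to\infty$, $\|C^{(m)}-C_\infty\|_1\to0$ a.s. Since $\mathcal D_\delta$ is a contraction, (6) follows.

The nonzero eigenvalues $P_1>P_2>\cdots$ of the limit in (6) are simple. The $k$th eigenprojection of $D_\delta$ thus converges in probability to $z_k\otimes z_k$. Multiplying on both sides by $C_\infty^{1/2}$ gives the convergence of $F_{k,\delta}$. ∎

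**Proof of Theorem 4.** Condition 1 implies $\mathcal K=\{0\}$. Lemma 3 then gives (10), and Lemma 5 applies. ∎

**Proof of (i)⇔(v) in Theorem 1.** Assume (i), and choose $\delta_n\to0$ along which (6) holds a.s. The limit does not involve $C'_\infty$. By Fubini's theorem, there is a deterministic $A'$ such that

$$D_{\delta_n}(C_\infty,A')\to\sum_k\|x_k\|^2z_k\otimes z_k\quad\text{a.s.}$$

The limit is thus a Borel function of $C_\infty$. Let $w_k$ be its $k$th unit eigenfunction, signed so that the first nonzero coordinate in a fixed basis is positive. Then $w_k=\pm z_k$, and (3) gives (v).

Conversely, (v) gives $\sum_ka_kx_k=C_\infty^{1/2}\sum_k(\pm a_k)w_k$. Since $C_\infty^{1/2}$ is injective on the closure of $\mathcal R(C_\infty)$, (i) follows. ∎

**Proof of Theorem 2.** We may assume $\gamma=1-\Gamma(\mathcal K)>0$. Let $J=\{k:x_k\notin\mathcal K\}$. We first extract $\sum_{k\in J}x_k\otimes x_k$ from $C_\infty$, using the construction behind the Lebesgue decomposition of Ando [1].

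By Lemma 2, the $k$th coordinate vector is orthogonal to $\ker S$ if $k\in J$. The $z_k$, $k\in J$, are therefore orthonormal and orthogonal to all other $z_l$. Set

$$M=\{v\in\mathbb H:\ C_\infty^{1/2}v\in\mathcal R(C_\infty')\}.$$

This space contains $\ker C_\infty$. By the definition of $\mathcal K$ and independence, it a.s. contains every $z_l$ with $l\notin J$. On the other hand, if $v\in M$, then for some $a'\in\ell^2$,

$$\sum_l\langle z_l,v\rangle x_l=SU^*v=C_\infty^{1/2}v=\sum_la'_lx'_l.$$

By Fact 1(i), Lemma 2 applies to the union of the two point processes. It gives $\langle z_k,v\rangle=0$ for $k\in J$. Since the $z_l$ and $\ker C_\infty$ span a dense subspace, $M^\perp$ is the closed span of $\{z_k:k\in J\}$. If $\Pi$ is the projection onto $M^\perp$, then

$$C_\infty^{1/2}\,\Pi\,C_\infty^{1/2}=\sum_{k\in J}x_k\otimes x_k.\tag{14}$$

The space $M$ is the image, under the first coordinate map, of the kernel of $(v,v')\mapsto C_\infty^{1/2}v-(C'_\infty)^{1/2}v'$. Projections onto kernels and closed ranges are strong limits of resolvent expressions. Hence (14) is a Borel function of $(C_\infty,C'_\infty)$, and by Fubini's theorem it is a.s. a Borel function of $C_\infty$ alone.

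The points $\gamma^{-1/\alpha}x_k$, $k\in J$, form the Poisson process associated with $\Gamma(\cdot\mid\mathcal K^c)$. They satisfy Condition 1 by Lemma 2, so Theorem 1 recovers the summands of (14). ∎

**Proof of Theorem 3.** Suppose the two laws are not singular. By Lemma 1, they then agree on all saturated sets. In particular, they define the same space $\mathcal K=\{0\}$. So $(\tilde\alpha,\widetilde\Gamma)$ also satisfies Condition 1.

Let $C'_\infty$ be a copy of $C_\infty$, independent of both point processes. We verify (10) for the pair $(\widetilde C_\infty,C'_\infty)$. Its first part is in Lemma 3. Fix $x\ne0$ and a sequence $\delta_n\to0$. By Lemma 3, after passing to a subsequence, $C_\infty$ a.s. belongs to

$$\mathcal G=\{A:\ \varepsilon_{\delta_n}(x,cA)\to0\ \text{ for all }c\in\mathbb N\}.$$

For each value of $C'_\infty$, the set $\mathcal G$ is saturated, because $\varepsilon_\delta$ is monotone in $A$. By Fubini's theorem, $\widetilde C_\infty\in\mathcal G$ a.s. Every sequence $\delta_n\to0$ has such a subsequence, so $\varepsilon_\delta(x,\widetilde C_\infty)\xrightarrow{P}0$.

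Lemma 5 thus applies to both $C_\infty$ and $\widetilde C_\infty$, with the same $C'_\infty$. We can choose one sequence $\delta_n$ and one deterministic $A'$ such that the maps $\Phi_k=\lim_nF_{k,\delta_n}(\cdot,A')$ satisfy, a.s. for all $k$,

$$\Phi_k(C_\infty)=x_k\otimes x_k,\qquad\Phi_k(\widetilde C_\infty)=\tilde x_k\otimes\tilde x_k.$$

By the strong law, $\log\mathrm{tr}\,\Phi_k(C_\infty)/\log k\to-2/\alpha$ a.s. Also, the empirical measures of the $\Phi_k(C_\infty)/\mathrm{tr}\,\Phi_k(C_\infty)$ converge a.s. to the law of $\Theta_1\otimes\Theta_1$, which determines $\Gamma^s$. The analogous statements hold for $\widetilde C_\infty$. Since the laws are not singular, some operator satisfies both sets of statements. Hence $(\tilde\alpha,\widetilde\Gamma^s)=(\alpha,\Gamma^s)$. ∎

**Proof of Theorem 5.** Fix $\delta$, and assume $\eta<1$. By (11) and dominated convergence, $D_\delta(C,C')$ is continuous on $\{C'\ne0\}$. Hence $F_{k,\delta}$ is continuous at every point where it is nonzero. The set

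$$O=\{(C,C',x):\ \|F_{k,\delta}(C,C')-x\otimes x\|_1<\eta\|x\|^2\}$$

is therefore open in $\mathcal T_+^2\times\mathbb H$, equipped with the sum of the three distances. Let $O_\rho$ be the open set of points at distance greater than $\rho$ from the complement of $O$.

Set $r_N=Na_N^{-2}$. We have

$$\|y\otimes y-x\otimes x\|_1=\|y-x\|\,\|y+x\|\ge\|x\|\min_\pm\|y\pm x\|.$$

By (5), the event in the theorem thus implies $(r_N\widehat C_Q,r_N\widehat C'_Q,a_N^{-1}X_{(k)})\notin O$. Its probability is at most

$$P\big((r_N\widehat C,r_N\widehat C',a_N^{-1}X_{(k)})\notin O_\rho\big)+2P\Big(r_N\sum_{j>Q}\hat\lambda_j\ge\rho/2\Big).$$

By Proposition 1 and the portmanteau theorem, the upper limit in $N$ is at most

$$P\big((C_\infty,C_\infty',x_k)\notin O_\rho\big)+2P\Big(\sum_{j>Q}\Lambda_j\ge\rho/2\Big).$$

Letting $Q\to\infty$ and then $\rho\to0$ leaves $P((C_\infty,C'_\infty,x_k)\notin O)$. By Theorem 4, this tends to zero with $\delta$. ∎

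## 6. Proofs of the results of Section 4

In this section, $\{e_n\}$ is a fixed orthonormal basis and $d_{TV}$ is the total variation distance.

**Proof of Theorem 6.** We draw the Gaussian covariance at random from a nearly invariant distribution on triangular matrices. This is the idea of the Hunt–Stein theorem, see Bondar and Milnes [5].

Let $g_{kn}$ be i.i.d. standard normal, independent of the $P_k$, and let $Z$ denote the collection of all $P_k$ and $g_{kn}$. Independently of $Z$, draw independent pairs $(b_n,\log\tau_n)$ from the uniform laws $\nu_n$ on

$$[-2^{-n}/n,\ 2^{-n}/n]^{n-1}\times[-2m_n,-m_n],$$

where $m_n\ge n$ will be chosen below. Define

$$Y_{kn}=\sum_{j<n}b_{nj}Y_{kj}+\tau_ng_{kn},\qquad Y_k=\sum_nY_{kn}e_n,\qquad K=\sum_kP_k\,Y_k\otimes Y_k.$$

Given the parameters, the standard deviation of $Y_{kn}$ is at most $2^{1-n}$, by induction. The $Y_k$ are then i.i.d. centered Gaussian elements of infinite rank. By (7), $K$ is a constant multiple of the corresponding $C_\infty$.

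Suppose the maps $F_n$ exist. Then $F_n(K)$ converges in probability to the largest summand of $K$, conditionally on the parameters and hence unconditionally. A subsequence yields a Borel map $\Phi$ such that $\Phi(K)$ is a.s. one of the summands. Since $Y_{k1}=\tau_1g_{k1}$,

$$\frac{\langle\Phi(K)e_1,e_1\rangle}{\langle Ke_1,e_1\rangle}\in\Big\{\frac{P_kg_{k1}^2}{\sum_lP_lg_{l1}^2}:\ k\ge1\Big\}\quad\text{a.s.}\tag{15}$$

We show that the $m_n$ can be chosen so that (15) fails.

Consider the elements $\mathbf g_n=(P_k^{1/2}g_{kn})_k$ and $\mathbf y_n=(P_k^{1/2}Y_{kn})_k$ of $\ell^2$. The $\mathbf g_n$ are a.s. linearly independent, and $K$ has entries $\langle\mathbf y_m,\mathbf y_n\rangle$. Write $\mathbf g_n=\sum_{j<n}\beta_{nj}\mathbf y_j+\mathbf r_n$, where $\mathbf r_n\ne0$ is orthogonal to $\mathbf y_1,\dots,\mathbf y_{n-1}$. Then

$$\mathbf y_n=\sum_{j<n}(b_{nj}+\tau_n\beta_{nj})\mathbf y_j+\tau_n\mathbf r_n.$$

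Thus $K$ is a Borel function of the sequence $\omega=(\omega_n)$, where

$$\omega_n=\big(b_n+\tau_n\beta_n,\ \log\tau_n+\log\|\mathbf r_n\|\big).$$

The pair $(\beta_n,\mathbf r_n)$ is determined by $Z$ and the first $n-1$ parameter pairs. Given these, the law of $\omega_n$ is the image of $\nu_n$ under the volume preserving map $(b,t)\mapsto(b+e^t\beta_n,\,t+\log\|\mathbf r_n\|)$. As $m_n\to\infty$, the fraction of the box that this map moves outside the box tends to zero. By dominated convergence, we can choose $m_1,m_2,\dots$ successively so that the expected $d_{TV}$ between this conditional law and $\nu_n$ is at most $2^{-n-1}$.

Summing over $n$, the law of $(Z,\omega)$ is within distance $1/2$ of the product of the law of $Z$ and $\prod_n\nu_n$. The left side of (15) is a function of $\omega$. The right side is a countable set of functions of $Z$, each with a continuous distribution. So the event in (15) has probability zero under the product law, and actual probability at most $1/2$. This is a contradiction. ∎

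Propositions 3 and 4 rest on the following lemma.

**Lemma 6.** *Let $y_i\ne0$ be countably many fixed elements of $\mathbb H$, and let $W=(W_i)$ be positive random weights with $\sum_iW_i\|y_i\|^2<\infty$ a.s. Suppose a real sequence $b$ satisfies*

$$\sum_i|b_i|\,\|y_i\|^2<\infty,\qquad\sum_ib_i\,y_i\otimes y_i=0,\qquad\lim_{t\to0}d_{TV}(W+tb,W)=0.$$

*If $b_k\ne0$, then $P\big(f(\sum_iW_i\,y_i\otimes y_i)=W_k\|y_k\|^2\big)=0$ for every Borel $f$.*

**Proof.** Let $\mathcal W$ be the set of positive sequences $w$ with $\sum_iw_i\|y_i\|^2<\infty$ and $f(\sum_iw_i\,y_i\otimes y_i)=w_k\|y_k\|^2$. A line in the direction $b$ meets $\mathcal W$ at most once. The events $\{W+b/n\in\mathcal W\}$ are therefore disjoint, so their probabilities tend to zero. These probabilities also tend to $P(W\in\mathcal W)$. ∎

Given $(P_k)_{k>n}$, the vector $(P_1,\dots,P_n)$ has a density. Translation is continuous in $L^1$, so the law of $(P_k)_{k\ge1}$ is continuous in $d_{TV}$ under shifts of its first $n$ coordinates. Both proofs below use this.

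**Proof of Proposition 3.** Call $k$ exceptional if $\Theta_k\in\mathbb F$ and $\Theta_k\otimes\Theta_k$ is not a finite linear combination of the $\Theta_l\otimes\Theta_l$, $l\ne k$. There are at most $(\dim\mathbb F)^2$ exceptional indices. By exchangeability, every index has the same probability of being exceptional, so this probability is zero. On $\{\Theta_k\in\mathbb F\}$ there is thus a.s. a finitely supported relation $b$ with $b_k=1$. Condition on the $\Theta_l$ and apply Lemma 6 with $W_l=P_l$. ∎

**Proof of Proposition 4.** Let $g_j$ be i.i.d. standard normal. For numbers $0<\epsilon_j\le2^{-j}$ with $\epsilon_{j+1}\le\epsilon_j/2$, chosen below, set

$$Y^{(m)}=\sum_{j\le m}g_je_j+\sum_{j>m}\epsilon_jg_je_j,\qquad m\ge0.$$

Let $Y$ have the law of $Y^{(m)}$ with probability $2^{-m}$, $m\ge1$, and take $\Gamma=\Gamma_Y$. Each $Y^{(m)}$ differs from $Y^{(0)}$ in finitely many variances, so $\Gamma$ is equivalent to $\Gamma_{Y^{(0)}}$.

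By (7), up to a constant factor, the summands of $C_\infty$ are $W_{ml}\,Y_{ml}\otimes Y_{ml}$, $m,l\ge1$. Here $Y_{ml}$ is a copy of $Y^{(m)}$ built from variables $g_{mlj}$, and $(W_{ml})_l$ is a copy of $(2^{-m/p}P_l)_l$. All these copies are independent.

Let $\pi_n$ be the projection onto the span of $e_1,\dots,e_n$, and set $\bar Y_{ml}=\sum_j2^{m-j}|g_{mlj}|$. Then $\|Y_{ml}\|\le\bar Y_{ml}$, and $\|Y_{ml}-\pi_{n-1}Y_{ml}\|\le2^n\epsilon_n\bar Y_{ml}$ for $n>m$. Hence

$$\|Y_{ml}\otimes Y_{ml}-\pi_{n-1}Y_{ml}\otimes\pi_{n-1}Y_{ml}\|_1\le2^{n+1}\epsilon_n\bar Y_{ml}^2,\qquad n>m.\tag{16}$$

Set $d_n=n(n+1)/2$. The operators $\pi_nY_{nl}\otimes\pi_nY_{nl}$, $l\le d_n$, a.s. form a basis of the symmetric operators on $\pi_n\mathbb H$. So there is a finite random $\kappa_n\ge1$, not depending on the $\epsilon_j$, such that for all real $b_l$,

$$\sum_{l\le d_n}|b_l|(1+\bar Y_{nl}^2)\le\kappa_n\Big\|\sum_{l\le d_n}b_l\,\pi_nY_{nl}\otimes\pi_nY_{nl}\Big\|_1.\tag{17}$$

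Choose $\eta_n\in(0,2^{-n}]$ so that shifting the first $d_n$ coordinates of $(W_{nl})_l$ by a vector of $\ell^1$ norm at most $\eta_n$ changes its law by at most $2^{-n}$ in $d_{TV}$. Then choose the $\epsilon_n$ so small that $P(2^{n+1}\epsilon_n\kappa_n>\eta_n)\le2^{-n}$. By the Borel–Cantelli lemma, a.s.

$$2^{n+1}\epsilon_n\kappa_n\le\eta_n\quad\text{for all large }n.\tag{18}$$

Condition on the $Y_{ml}$ and fix an index $(m_0,l_0)$. Set $b_{m_0l_0}=1$ and $R_{m_0}=Y_{m_0l_0}\otimes Y_{m_0l_0}$. For $n>m_0$, define $b_{nl}$, $l\le d_n$, and $R_n$ by

$$R_n=R_{n-1}+\sum_{l\le d_n}b_{nl}\,Y_{nl}\otimes Y_{nl},\qquad\pi_nR_n\pi_n=0.$$

All other $b_{ml}$ are zero. Let $s_n=\sum_{m\le n}\sum_l|b_{ml}|(1+\bar Y_{ml}^2)$. For $n\ge m_0+2$, relations (16) and (17) give

$$\|R_{n-1}\|_1\le2^{n+1}\epsilon_ns_{n-1},\qquad s_n-s_{n-1}\le\kappa_n\|R_{n-1}\|_1.$$

By (18), $s=\lim_n s_n$ is finite, $R_n\to0$, and $\sum_l|b_{nl}|\le\eta_ns$ for large $n$. This verifies the first two hypotheses of Lemma 6.

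By independence, $d_{TV}(W+tb,W)$ is at most the sum over $n$ of the corresponding distances for $(W_{nl})_l$. Each term tends to zero with $t$. For $|t|\le1/s$ and large $n$, the $n$th term is at most $2^{-n}$. The third hypothesis follows by dominated convergence. Lemma 6 thus applies to each of the countably many indices $(m_0,l_0)$, which proves the claim. ∎
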